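# Local Learning of Markov Random Fields from Pairwise Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a coupling of an Ising model can be learned from statistics that are both pairwise and local, as the cheapest variant of the LAP algorithm attempts to do. On the lattice $\mathbb Z^d$, $d\ge2$, we prove that this is possible exactly when $d=2$ and there are no external fields. In that case 28 correlations among eight spins give a root-$N$ consistent estimator at almost every parameter value, with no restriction on signs or temperature. In every other case the coupling is almost nowhere identifiable, even from a window whose radius is a power of the lattice size.

## 1. Introduction

The Ising model is the standard Markov random field (MRF) for binary data in vision, neuroscience and statistical physics. Its vertex and edge averages are sufficient statistics, but recovering the parameters from them is a global problem and is hard in general (Bresler et al., 2014; Montanari, 2015).

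The LAP algorithm of Mizrahi, Denil and de Freitas (2014a) avoids this problem by fitting an auxiliary MRF around each clique. Its consistency proof, like those of Massam and Wang (2013) and Mizrahi et al. (2014b), uses statistics of high order. The original paper also proposes a *pairwise* variant which discards them. This variant is misspecified, yet in the experiments it performs as well as the others. Is it consistent after all? If not, is some other function of local pairwise statistics consistent?

We answer both questions on lattices.

- Pairwise LAP is inconsistent almost everywhere on the square lattice. However, its bias is only $O(\|\theta\|_\infty^{11})$ at weak coupling (Proposition 3).
- With fields, or in dimension at least three, no repair is possible at any fixed radius. With fields, even the statistics of all orders up to $d$ fail (Theorem 7).
- On any planar graph without fields, the pair correlations around a vertex generically determine its couplings up to finitely many possibilities (Theorem 8). On the square lattice, LAP's own neighborhood removes the ambiguity (Theorem 11).

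Local second moments are known to suffice for Gaussian models (Meng et al., 2013) and for trees. On graphs with cycles, Bethe and truncated cluster inversions are approximations (Nguyen and Berg, 2012; Cocco and Monasson, 2012). The exact planar methods of Johnson et al. (2016) and Galashin and Pylyavskyy (2020) use all edge correlations or all boundary correlations of the graph.

The closest recent work is that of Jayakumar et al. (2026). They show that moments of order $O(\gamma+\log(1/\varepsilon))$ give accuracy $\varepsilon$ for models of $\ell_1$ width $\gamma$, and that local moments of order $\Delta+1$ suffice on a known graph of degree $\Delta$. They raise the question of lower bounds. For exact local learning, we give an unconditional lower bound, together with a planar exception in which order two is enough.

## 2. Model Specification and Learning Objectives

Let $G=(V,E)$ be a finite simple graph. For $\sigma\in\{\pm1\}^V$ write $\sigma_S=\prod_{x\in S}\sigma_x$, and let
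$$p(\sigma\mid\theta)=\frac1Z\exp\Big(\sum_{x\in V}\theta_x\sigma_x+\sum_{e\in E}\theta_e\sigma_e\Big).$$
We consider the class *with fields*, $\theta\in\mathbb R^{V\cup E}$, and the *zero-field* class, $\theta\in\mathbb R^E$. "Almost every" refers to Lebesgue measure on the class. We observe $N$ independent samples.

Unless stated otherwise, $G$ is the nearest-neighbor graph on $\Lambda_L=\{-L,\dots,L\}^d$. The edge of interest is $q=\{u,v\}$, with $u=0$ and $v=(1,0,\dots,0)$.

We often use the following fact. If the Jacobian of a real-analytic map on $\mathbb R^p$ has full row rank at one point, then it does so almost everywhere, and preimages of null sets are null.

### 2.1 Local Statistics

**Definition 1.** The *order-$k$ statistics* on $A\subseteq V$ are the moments $\mathbb E\sigma_S$ with $S\subseteq A$ and $1\le|S|\le k$. They *determine $\theta_q$ at $\theta$* if every $\theta'$ in the class with the same statistics has $\theta'_q=\theta_q$. An *order-$k$ estimator* on $A$ is a function of $N$ and of the empirical versions of these moments.

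### 2.2 Pairwise LAP

The 1-neighborhood $A_q$ consists of $u$, $v$ and their neighbors. We call the vertices of $A_q\setminus q$ *leaves*. Pairwise LAP fits an MRF on $A_q$ by maximum likelihood. Its features are those of the original model that meet $q$, together with all unary and pairwise features of the leaves.

As $N\to\infty$, the fit converges to the auxiliary model that matches the expectations of these features. We write $\theta_q^{P}$ for the coupling of $q$ in this limit. It is a real-analytic function of $\theta$.

## 3. Algorithm Description

### 3.1 Disorder Correlations

Let $G$ be a plane graph with zero field. Put $C_{xy}=\mathbb E\sigma_x\sigma_y$, $m_e=\mathbb E\sigma_e$ and $s_e=\sinh2\theta_e$.

Join two faces $\alpha,\beta$ by a curve that avoids the vertices, and let $\Gamma$ be the set of edges it crosses an odd number of times. The disorder correlation of Kadanoff and Ceva (1971) is
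$$D_{\alpha\beta}=\mathbb E\exp\Big(-2\sum_{e\in\Gamma}\theta_e\sigma_e\Big)=\frac{Z_\Gamma}{Z},$$
where the subscript $\Gamma$ means that the couplings on $\Gamma$ are negated. Two choices of $\Gamma$ differ by an edge cut, and flipping the spins on one side of the cut shows that they give the same value. Thus $D$ is symmetric, its entries are positive, and $D_{\alpha\alpha}=1$.

We use the following identity of Perk (1980). A proof with our sign conventions is given in Section 5.2.

**Lemma 2.** *Let $e=xx'$ and $f=yy'$ be distinct edges. Suppose that crossing $e$ from face $\alpha$ to face $\alpha'$ leaves $x$ on the left, and crossing $f$ from $\beta$ to $\beta'$ leaves $y$ on the left. Then*
$$D_{\alpha'\beta}D_{\alpha\beta'}-D_{\alpha\beta}D_{\alpha'\beta'}=s_es_f\,(C_{xy}C_{x'y'}-C_{xy'}C_{x'y}).\tag{1}$$

### 3.2 Construction of the Local Equations

Let $e_1,\dots,e_\Delta$ be the edges at a vertex in counterclockwise order, with indices modulo $\Delta$. Suppose $e_j$ ends at $x_j$ and lies between faces $\alpha_{j-1}$ and $\alpha_j$. Abbreviate the subscript $e_j$ to $j$, and put $D_{i,j}=D_{\alpha_i\alpha_j}$ and $V_{ij}=C_{x_ix_j}-m_im_j$. We obtain the *star equations*
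$$
\begin{aligned}
D_{j-1,j}&=a_j:=\cosh2\theta_j-m_js_j,\\
D_{i-1,j}D_{i,j-1}-D_{i-1,j-1}D_{i,j}&=s_is_jV_{ij}\qquad(i\ne j).
\end{aligned}\tag{2}
$$

For $\Delta=4$ these are ten equations in four couplings and six disorder correlations. Their coefficients come from the ten *star statistics*, the pair correlations of the vertex and its neighbors. A *star solution* is a solution with nonzero couplings and positive disorder correlations.

For any star solution, the numbers $z_j=s_j/a_j$ satisfy
$$(1-V_{13}V_{24}z_1z_2z_3z_4)(1+2m_iz_i-V_{ii}z_i^2)=\prod_{j\ne i}(1+V_{ij}z_iz_j),\qquad i=1,\dots,4.$$
Indeed, with $p=D_{0,2}D_{1,3}$, both sides equal $p(a_1a_3+a_2a_4-p)/(a_i^2a_1a_2a_3a_4)$. So the star solutions can be found from four polynomial equations, using $\tanh2\theta_j=z_j/(1+m_jz_j)$.

On the square lattice we link the stars at $u$ and $v$. Number the faces $\alpha_0,\dots,\alpha_3$ counterclockwise around $u$ and $\beta_0,\dots,\beta_3$ clockwise around $v$, so that $\alpha_0=\beta_0$ lies above $q$ and $\alpha_3=\beta_3$ lies below it. Let $e_i=ux_i$ separate $\alpha_{i-1}$ from $\alpha_i$, and let $f_j=vy_j$ separate $\beta_{j-1}$ from $\beta_j$.

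Define the $4\times4$ matrix $M_{ij}=D_{\alpha_i\beta_j}$, with contiguous minors $[M]_{ij}=M_{i-1,j-1}M_{ij}-M_{i-1,j}M_{i,j-1}$. Lemma 2 gives
$$[M]_{ij}=s_{e_i}s_{f_j}\,(C_{uv}C_{x_iy_j}-C_{uy_j}C_{x_iv}),\qquad 1\le i,j\le3.\tag{3}$$
The two stars supply the border of $M$. Each of the four corner equations, those with $i,j\in\{1,3\}$, then determines one interior entry. Five equations remain as checks.

> **Algorithm 1: Planar LAP**
>
> **Input:** the 28 empirical pair correlations on $A_q$.
> 1. List the star solutions at $u$ and at $v$. If either list is empty or infinite, return 0.
> 2. For each pair of solutions, fill in the border of $M$, taking its corners from $u$. Solve the corner equations of (3) for the interior.
> 3. Score the pair by the sum of the absolute errors in the other five equations, plus the absolute difference between its two values of $\theta_q$.
> 4. Return the value of $\theta_q$ at $u$ from a pair of least score.

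The cost per edge does not depend on the size of the lattice, and edges can be processed in parallel.

## 4. Accuracy of Pairwise LAP

We first show that the original pairwise variant is biased, and that the bias is very small when the parameters are small.

**Proposition 3.** *Fix $d=2$ and $L\ge6$. In either class, $\theta_q^P\ne\theta_q$ for almost every $\theta$. Moreover, $\theta_q^P-\theta_q=O(\varepsilon^{11})$ as $\varepsilon=\|\theta\|_\infty\to0$.*

*Proof.* Let $B$ be the set of leaves, $\vartheta$ the parameters of the features meeting $q$, and $\vartheta+\delta$ their limiting fitted values. All fitted parameters are $O(\varepsilon)$ by analyticity. Let $H(\vartheta,\sigma_B)$ be the log partition function of $(\sigma_u,\sigma_v)$ given $\sigma_B$. For a function of $\sigma_B$, a subscript $T$ denotes the coefficient of $\sigma_T$.

Up to polynomials of degree two, the true and fitted laws of the leaves satisfy
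$$\log\pi=H(\vartheta,\cdot)+K,\qquad \log\hat\pi=H(\vartheta+\delta,\cdot).$$
Here $K$ is the part of degree at least three of the log partition function of the spins outside $A_q$.

Near the uniform law, the map from log-linear coefficients to moments has derivative $\mathrm{Id}+O(\varepsilon)$. The moments of $\pi$ and $\hat\pi$ agree up to order two, and $\nabla H_T=O(\varepsilon)$ for $|T|\ge3$. Hence, for $|T|\ge3$,
$$\mathbb E_\pi\sigma_T-\mathbb E_{\hat\pi}\sigma_T=K_T+O(\varepsilon\|K\|+\varepsilon\|\delta\|).$$
Matching the remaining features gives $\mathbb E_{\hat\pi}\nabla H(\vartheta+\delta,\cdot)=\mathbb E_\pi\nabla H(\vartheta,\cdot)$, and therefore
$$(\mathrm{Id}+O(\varepsilon))\,\delta=\sum_{|T|\ge3}\nabla H_T(\vartheta)\,\big(K_T+O(\varepsilon\|K\|+\varepsilon\|\delta\|)\big).\tag{4}$$

Each Taylor term of $H_T$ contains the edges to $T$ and uses each of $\sigma_u,\sigma_v$ an even number of times. Three leaf edges, with or without $q$, violate this parity condition. Thus $\nabla H_T=O(\varepsilon^3)$ and $\partial_qH_T=O(\varepsilon^4)$. By (4), $\delta=O(\varepsilon^3\|K\|)$ and $\delta_q=O(\varepsilon^4\|K\|)$.

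The Taylor coefficients of $K$ are joint cumulants of features under uniform outside spins. They vanish unless the features are connected through outside vertices and use each outside spin an even number of times. Each term includes edges to three distinct leaves. Two of these leaves are not consecutive around $q$, and joining their outside neighbors outside $A_q$ takes at least three edges. Three leaf edges and three outside edges use nine outside spins, counted with multiplicity, so a seventh factor is needed. Thus $\|K\|=O(\varepsilon^7)$, which proves the bound.

For inconsistency it suffices, by analyticity, to find one zero-field example. In zero field the fitted fields vanish, so (4) holds with the seven couplings alone and with $|T|\in\{4,6\}$. Every term of such an $H_T$ contains $\theta_q$, because $H$ splits into two functions of three leaves when $\theta_q=0$. So $\nabla H_T=O(\varepsilon^4)$.

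Give coupling $\varepsilon$ to the seven edges meeting $q$. Give it also to four paths from $(-1,1)$ to the leaves in $T=\{(0,1),(-1,0),(0,-1),(1,1)\}$, chosen to meet only at their start and to have interiors outside $A_q$. Set all other couplings to zero. The quartic term of $\log\cosh$ shows that $K=K_T\sigma_T$ with $K_T\ne0$ for small $\varepsilon$. At $\theta_q=0$,
$$\partial_qH=\tanh\Big(\varepsilon\sum_i\sigma_{x_i}\Big)\tanh\Big(\varepsilon\sum_j\sigma_{y_j}\Big),$$
so $\partial_qH_T=-2\varepsilon^4+O(\varepsilon^5)$. Now (4) gives $\delta_q=-2\varepsilon^4K_T(1+O(\varepsilon))\neq0$. ∎

## 5. Theory

### 5.1 Impossibility at Every Radius

Throughout this subsection we assume one of the following:

- the class has fields, and $2\le k\le d$;
- the class has zero field, and $2\le k\le d-1$.

We show that the parameters outside a window can move the order-$k$ statistics inside it in every direction. This amounts to the nonvanishing of a polynomial, so we may check it at a complex point. Inside the window our choice is modeled on graph states (Hein et al., 2004). Outside, we use the idea that complex Ising weights simulate quantum circuits (Van den Nest et al., 2008; De las Cuevas et al., 2011).

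We begin with a combinatorial bound. Identify finite subsets of $\mathbb Z^d$ with Laurent polynomials over $\mathbb F_2$, and put $J=\sum_i(x_i+x_i^{-1})$ and $P=1+J$. Newton polygons are used for bounds of this kind by Einsiedler and Ward (2003).

**Lemma 4.** *If $d\ge2$ and $Q\ne0$, then $|JQ|\ge2d$ and $|PQ|\ge2d+1$.*

*Proof.* In each of the $2d$ coordinate directions, take an extreme point of $Q$ and move one step further. The resulting points are distinct and belong to both $JQ$ and $PQ$.

Suppose $|PQ|=2d$, with $Q$ of least $\ell_\infty$ diameter. The convex hull of $PQ$ is the Minkowski sum of that of $Q$ and the cross-polytope. Its normal fan therefore refines that of the cross-polytope, which has $2d$ maximal cones. Since the hull has at most $2d$ vertices, the fans coincide. So all points of $PQ$ are vertices, and adjacent vertices differ by multiples of $\mathbf e_i\pm\mathbf e_j$. In particular, their coordinate sums have the same parity.

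Write $Q=Q_0+Q_1$, where $Q_0$ is the part of that parity. The part of $PQ$ of the other parity is $Q_1+JQ_0=0$. Hence $Q=PQ_0$ and
$$PQ=P^2Q_0=P(x_1^2,\dots,x_d^2)\,Q_0.$$
Each residue class modulo $2\mathbb Z^d$ that meets $Q_0$ contributes at least $2d$ points, so there is only one. Thus $Q_0$ is a translate of $Q'(x_1^2,\dots,x_d^2)$, where $|PQ'|=2d$ and $Q'$ has smaller diameter than $Q$. This is a contradiction. ∎

Let $I=\Lambda_r$ with $r\ge1$, and let $B$ be the set of vertices outside $I$ that are adjacent to it. A *weighting* assigns a complex $2\times2$ matrix $W_e(\sigma_x,\sigma_y)$ to each edge $e=xy$. With fields, it also assigns a complex function of $\sigma_x$ to each vertex. In zero field we require $W_e(-s,-s')=W_e(s,s')$.

The entries belonging to vertices and edges that meet $I$ are *inner*, and the others are *outer*. Let $\mathcal S$ consist of the sets $S\subseteq I$ with $|S|\le k$, including the empty set. In zero field we keep only the sets of even size.

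**Lemma 5.** *There are inner entries, with product $w(\sigma_I,\sigma_B)$, for which the functions*
$$F_S(\sigma_B)=\sum_{\sigma_I}w(\sigma_I,\sigma_B)\,\sigma_S,\qquad S\in\mathcal S,$$
*are linearly independent.*

*Proof.* With fields, give each edge the matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and each vertex the weights $(1,\mathrm i)$, listing the value $+1$ first. Flipping $x\in I$ multiplies $w$ by $\mathrm i\,\sigma_{R_x}$, where $R_x$ consists of $x$ and its neighbors.

In zero field, give each edge the matrix $\left(\begin{smallmatrix}1&\mathrm i\\ \mathrm i&1\end{smallmatrix}\right)$. Flipping $x$ multiplies $w$ by $(-1)^d\sigma_{R_x}$, where now $R_x$ consists of the neighbors only.

Define $F_S$ by the same formula for every $S\subseteq I\cup B$. Since $w$ never vanishes, these functions span all functions of $\sigma_B$, a space of dimension $2^{|B|}$. Flipping $x$ in the sum shows that $F_{S\triangle R_x}$ is a nonzero multiple of $F_S$.

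By Lemma 4, the sets $R_x$, $x\in I$, are linearly independent over $\mathbb F_2$. Their span therefore has exactly $2^{|B|}$ cosets. Choosing one $F_S$ from each coset gives a spanning family of size $2^{|B|}$, which must be a basis. By Lemma 4 again, every nonzero element of the span has more than $2k$ points. So the members of $\mathcal S$ lie in different cosets. ∎

**Lemma 6.** *Let $T_1,\dots,T_m\subseteq B$, all of even size in the zero-field case, and let $L\ge(d+1)r+2+13m|B|$. There are outer entries, depending affinely on $t\in\mathbb C^m$, whose product summed over the spins outside $I\cup B$ is a nonzero constant times $\prod_j(1+t_j\sigma_{T_j})$.*

*Proof.* We first draw disjoint paths, called *wires*, from the points of $B$ to the boundary of $\Lambda_L$. Each wire runs straight outward until its outward coordinate has absolute value $2r+1$.

We then double the transverse coordinates, one at a time. For each coordinate we use $r$ successive layers, moving first the wires at $\pm r$ to $\pm2r$, then those at $\pm(r-1)$, and so on. No collisions occur within a bundle. Bundles from different faces of $I$ stay disjoint, because the outward coordinate is always strictly the largest in absolute value. After this the wires run straight.

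Each shell $\{\|x\|_\infty=\ell\}$ with $\ell\ge(d+1)r+2$ meets each wire once. For $d=2$ the shell is a cycle, and consecutive wires are joined by its arcs. For $d\ge3$ the remaining vertices of the shell form a connected set adjacent to every wire, so any two wires can be joined without touching the others.

Put identity matrices on the wires, and weight 1 on everything unused. Replacing one identity matrix applies a $2\times2$ gate to that wire. A joining path carrying $W$ on one edge and identities on the others multiplies by $W(\sigma_b,\sigma_c)$. We can thus implement a circuit with one gate per shell. The sum over outside spins applies this circuit to a nonzero constant function. It remains to build multiplication by $1+t\sigma_T$ from at most $13|B|$ gates. The case $T=\emptyset$ is a scalar gate.

*With fields.* Order the wires so that consecutive ones can be joined. Use $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on wire $c$, then between $b$ and $c$, then again on $c$. Up to a factor 2, this replaces $\sigma_c$ by $\sigma_b\sigma_c$. At most two such replacements remove a wire from the product representing $\sigma_T$ and leave the next wire in it. So at most $2|B|$ replacements put $\sigma_T$ on the last wire. Apply $\mathrm{diag}(1+t,1-t)$ there and undo the replacements.

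*In zero field.* Here $d\ge3$. Choose $a\in T$, and let $X$ be the operator that flips wire $a$. The gates $1+tX$ and $1+t\sigma_a\sigma_b$ are allowed for every complex $t$. If $O^2=1$ and $O$ anticommutes with $O'$, then $(1+\mathrm iO)^{-1}=(1-\mathrm iO)/2$ and
$$(1+\mathrm iO)\,O'\,(1+\mathrm iO)^{-1}=\mathrm iOO'.$$
Since $|T|-1$ is odd, conjugation by $\prod_{b\in T\setminus a}(1+\mathrm i\sigma_a\sigma_b)$ takes $X$ to a nonzero multiple of $X\sigma_T$. Conjugation by $1+\mathrm iX$ takes this to $c\,\sigma_T$ with $c\ne0$. The same conjugations take $1+c^{-1}tX$ to $1+t\sigma_T$, using $2|T|+1$ gates in all. ∎

We now combine the two constructions. Write $\theta=(\theta_{\rm in},\theta_{\rm out})$, where $\theta_{\rm in}$ belongs to the vertices and edges that meet $\Lambda_r$.

**Theorem 7.** *Let $2\le k\le d$ with fields, or $2\le k\le d-1$ in zero field. There is a constant $c_d$ such that the following holds whenever $r\geq1$ and $L\ge c_d\,r^{dk+d-1}$.*

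1. *For almost every $\theta$, every sufficiently small change of $\theta_{\rm in}$ can be compensated by a small change of $\theta_{\rm out}$ that leaves all order-$k$ statistics on $\Lambda_r$ exactly unchanged.*
2. *No order-$k$ estimator on $\Lambda_r$ is consistent for $\theta_q$ throughout a nonempty open set of parameters.*

*Proof.* For a weighting, let $Z_S$ be the sum over all configurations of $\sigma_S$ times the weight. The map to $(Z_S)_{S\in\mathcal S}$ is polynomial in the entries. Put $m=|\mathcal S|$.

By Lemma 5 there are $T_1,\dots,T_m\subseteq B$ for which the matrix $\big(\sum_{\sigma_B}F_S\,\sigma_{T_j}\big)_{S,j}$ is invertible. In zero field each $F_S$ is an even function, so each $T_j$ has even size. Since $m|B|=O_d(r^{dk+d-1})$, Lemma 6 applies. For the resulting weightings, the Jacobian of $(Z_S)$ in $t$ at $t=0$ is a nonzero multiple of this matrix.

By the chain rule, some $m\times m$ minor of the Jacobian in the outer entries is a nonzero polynomial. It is therefore nonzero at some weighting with positive real entries. A positive weighting is a constant times the weight of an Ising model in our class, and its outer entries affect only that constant and $\theta_{\rm out}$.

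It follows that the $m-1$ moments $Z_S/Z_\emptyset$ have Jacobian of full row rank in $\theta_{\rm out}$ at one real $\theta$, hence at almost every $\theta$. The implicit function theorem proves the first claim. The odd moments omitted in zero field vanish identically.

Every nonempty open set now contains $\theta,\theta'$ with the same statistics and $\theta_q\ne\theta_q'$. Under these two parameters the feature vector has the same mean, the same finite support, and nonsingular covariances. By the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, §22), the total variation distance between the laws of its empirical average tends to that between two nondegenerate centered Gaussians. This limit is less than 1, so no estimator is consistent at both parameters. ∎

**Remark.** For pairwise statistics the theorem covers windows of radius up to a constant times $L^{1/(3d-1)}$. It applies to every open set of parameters, including ferromagnets at high temperature. By analyticity it also shows that pairwise LAP is inconsistent almost everywhere on large lattices of dimension $d\ge3$.

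### 5.2 Planar Graphs

*Proof of Lemma 2.* Draw a curve $\gamma$ from the midpoint of $e$, entering $\alpha'$, to the midpoint of $f$, arriving from $\beta$. Choose it to avoid the vertices and not to meet $e$ or $f$ again. Let $\Gamma$ be the set of edges it crosses an odd number of times. Since $e^{-2\theta_e\sigma_e}=\cosh2\theta_e-s_e\sigma_e$, the left side of (1) equals
$$s_es_f\,(Z_\Gamma/Z)^2\,\mathrm{Cov}_\Gamma(\sigma_e,\sigma_f).$$

Write two copies of the configuration as $\sigma$ and $\sigma\eta$. Let $E_\eta$ be the set of edges whose endpoints have equal $\eta$, and put
$$S(\eta)=\sum_\sigma\sigma_e\sigma_f\exp\Big(2\sum_{g\in E_\eta}\theta_g\sigma_g\Big).$$
Symmetrizing in the two copies gives
$$Z_\Gamma^2\,\mathrm{Cov}_\Gamma(\sigma_e,\sigma_f)=2\sum_\eta S_\Gamma(\eta),\qquad Z^2(C_{xy}C_{x'y'}-C_{xy'}C_{x'y})=2\sum_\eta\eta_x\eta_yS(\eta),$$
where both sums are over the $\eta$ with $e,f\notin E_\eta$.

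Expanding the exponentials expresses $S(\eta)$ as a sum over sets $F\subseteq E_\eta$ such that $F\cup\{e,f\}$ has even degrees. In $S_\Gamma(\eta)$ each term gains the sign $(-1)^{|F\cap\Gamma|}$. We show that this sign is $\eta_x\eta_y$.

The set $F$ decomposes into cycles and two paths from $e$ to $f$, possibly of length zero. One path lies in $\{\eta=1\}$ and the other in $\{\eta=-1\}$. Each cycle misses one of the paths, so it does not separate the ends of $\gamma$, and it meets $\Gamma$ evenly.

The two paths form a simple cycle with $e$ and $f$. Orient it so that $e$ runs from $x'$ to $x$. Then $\gamma$ starts on its right. If $\eta_x=\eta_y$, the edge $f$ runs from $y$ to $y'$, so $\gamma$ also arrives on the right and the number of crossings is even. Otherwise $\gamma$ arrives on the left and the number is odd. ∎

Given trial couplings at a vertex of degree $\Delta$, equations (2) compute $D_{i,j}$ for $i\le j<i+\Delta$ by recursion on $j-i$, in $O(\Delta^2)$ operations. This leads to an exact analogue of the normal equations of linear regression.

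**Theorem 8.** *In a zero-field model on any plane graph, the couplings at a vertex of degree $\Delta$ solve*
$$2m_i=\frac{s_iV_{ii}}{a_i}+\sum_{j=i+1}^{i+\Delta-1}\frac{s_jV_{ij}}{D_{i,j-1}D_{i,j}},\qquad i=1,\dots,\Delta.\tag{5}$$
*They form a nondegenerate root for almost every $\theta$, and for every sufficiently small $\theta$. Near such a $\theta$ they are an analytic function of the pair correlations of the vertex and its neighbors. The system has only finitely many nondegenerate roots.*

*Proof.* Put $\varrho_j=D_{i-1,j}/D_{i,j}$. Then $\varrho_i=a_i$ and $\varrho_{i+\Delta-1}=1/a_i$. For $i<j<i+\Delta$, equation (2) gives
$$\varrho_j-\varrho_{j-1}=\frac{s_is_jV_{ij}}{D_{i,j-1}D_{i,j}}.$$
Sum over $j$ and use the identity $1-a_i^2+s_i^2V_{ii}=2m_is_ia_i$. This proves (5) when $s_i\ne0$, and continuity covers $s_i=0$.

All denominators are positive at the true couplings. So the Jacobian of (5) in the trial couplings, evaluated at the truth, is analytic in $\theta$. At $\theta=0$ it equals $2\,\mathrm{Id}$. It is therefore nonsingular near 0 and almost everywhere, and the implicit function theorem applies. Finally, (5) is rational in the variables $e^{2\theta_j}$, so it has finitely many isolated roots. ∎

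### 5.3 Consistency of Planar LAP

We return to the zero-field square lattice, with $L\ge6$. Let $\xi(\theta)\in\mathbb R^{22}$ consist of the seven couplings meeting $q$ and the fifteen disorder correlations among the six surrounding faces. Four of these coordinates form the interior $Y$ of $M$. The other eighteen belong to the two stars. We first show that all of them can be varied independently.

**Lemma 9.** *The Jacobian of $\xi$ has rank 22 almost everywhere.*

*Proof.* When the seven couplings and $m_q$ are nonzero, (2) and (3) express all pair correlations on $A_q$ as smooth functions of $\xi$. So it suffices to show that the seven couplings and the fifteen correlations between leaves have rank 22 somewhere. We set the seven couplings to zero, and show that the leaf correlations have rank 15 in the other parameters.

We use a staircase like the distance emulators of Chang and Ophelders (2020). Take the grid on
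$$\{(x,y):-2\le x\le3,\ x+3\le y\le6\}.$$
Attach the six leaves to its diagonal points $(x,x+3)$ by disjoint paths. The leaves $(-1,0),(0,1),(1,1),(2,0)$ go straight up. The leaves $(0,-1)$ and $(1,-1)$ go horizontally to columns $-2$ and $3$, and then up. Set all couplings off this subgraph to zero.

Give a horizontal staircase edge at height $y$ the length $\ell_e=1-y/100$, and give every other edge length 1. Between the diagonal points in columns $x<x'$, the unique shortest path goes up and then right. Its horizontal part is the segment $[x,x']$ at height $x'+3$. These fifteen segments have linearly independent incidence vectors.

Put $\tanh\theta_e=e^{\zeta_e}\varepsilon^{\ell_e}$. Writing $\partial F$ for the vertices of odd degree in $F$, we have
$$C_{bb'}=\frac{\sum_{\partial F=\{b,b'\}}\prod_{e\in F}\tanh\theta_e}{\sum_{\partial F=\emptyset}\prod_{e\in F}\tanh\theta_e}.$$
As $\varepsilon\to0$, the gradient $\nabla_\zeta\log C_{bb'}$ tends to the incidence vector of the shortest path from $b$ to $b'$. So the rank is 15 for small $\varepsilon$. ∎

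Call star solutions at $u$ and $v$ *compatible* if they agree on $\theta_q$. Consider two compatible pairs, unprimed and primed, for the same star statistics. Put
$$\lambda_i=s'_{e_i}/s_{e_i},\qquad \nu_j=s'_{f_j}/s_{f_j},\qquad \rho=s'_q/s_q.$$
If both pairs satisfy (3) for the same correlations, with interiors $Y$ and $Y'$, then
$$[M']_{ij}=\lambda_i\nu_j[M]_{ij},\qquad1\le i,j\le3.\tag{6}$$

**Lemma 10.** *Fix two such pairs with $\theta_q'\ne\theta_q$. Suppose that*
$$m_q\ne0,\qquad M_{00}M_{13}\ne M_{03}M_{10},\qquad M_{00}M_{31}\ne M_{30}M_{01}.\tag{7}$$
*Then the set of $Y\in\mathbb R^4$ for which some $Y'$ satisfies (6) is null.*

*Proof.* The corner equations force $Y'_{ij}=R_{ij}Y_{ij}+b_{ij}$ for $i,j\in\{1,2\}$, with constants $R_{ij}\ne0$ and $b_{ij}$. The other equations become polynomial conditions on $Y$. If their solution set is not null, they hold identically. Suppose they do.

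In the central equation, the linear terms have coefficients $b_{11}R_{22}$, $b_{22}R_{11}$, $-b_{12}R_{21}$ and $-b_{21}R_{12}$. So every $b_{ij}$ is zero. Define $R_{ij}=M'_{ij}/M_{ij}$ on the border as well. Then $M'_{ij}=R_{ij}M_{ij}$ for all sixteen entries, with nonzero constants $R_{ij}$.

The two terms of each minor $[M]_{ij}$ are multiples of different monomials in $Y$. Comparing coefficients in (6) gives
$$R_{i-1,j-1}R_{ij}=R_{i-1,j}R_{i,j-1}=\lambda_i\nu_j.\tag{8}$$
Hence $R$ has rank one. Since $R_{00}=R_{33}=1$ and $R_{03}=R_{30}>0$, we get $R_{03}=R_{30}=1$. Consequently $R_{13}=R_{10}$ and $R_{31}=R_{01}$.

The star equation for the edges $e_1$ and $q$ has left side $M_{00}M_{13}-M_{03}M_{10}$, which is nonzero by (7). Passing to the primed solution multiplies its left side by $R_{10}$ and its right side by $\lambda_1\rho$. So $R_{10}=\lambda_1\rho$, and likewise $R_{01}=\nu_1\rho$. Equation (8) with $i=j=1$ now gives $\rho^2=1$.

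Thus $\cosh2\theta_q'=\cosh2\theta_q$. But $R_{03}=1$ says that
$$\cosh2\theta_q'-m_qs_q'=\cosh2\theta_q-m_qs_q.$$
Since $m_q\ne0$, we obtain $\theta_q'=\theta_q$, a contradiction. ∎

**Theorem 11.** *In the zero-field class with $d=2$ and $L\ge6$, the pairwise statistics on $A_q$ determine $\theta_q$ at almost every $\theta$. At almost every $\theta$, Algorithm 1 has error $O_P(N^{-1/2})$.*

*Proof.* By Theorem 8 and (2), the ten coordinates of $\xi$ belonging to a star are locally smooth functions of its ten statistics, almost everywhere. By Lemma 9, these statistics therefore have rank 10 as functions of $\theta$. So they avoid any fixed null set for almost every $\theta$.

Equations (2) define a map from star solutions to star statistics. In the coordinates $(e^{2\theta_j},D)$ it is a rational map from an open semialgebraic subset of $\mathbb R^{10}$ to $\mathbb R^{10}$. For such a map, almost every value has a neighborhood over which all preimages are given by finitely many analytic branches. This follows from Sard's theorem and semialgebraic triviality (Bochnak et al., 1998, Ch. 9). For almost every $\theta$ it applies at both stars.

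Fix the eighteen star coordinates of $\xi$ so that both lists of star solutions are finite and (7) holds. By Lemma 10, for almost every $Y$, no compatible pair with a different $\theta_q$ satisfies (3). Condition (7) excludes only a null set. By Fubini's theorem and Lemma 9, for almost every $\theta$, every pair of population score zero has the true value of $\theta_q$.

Now let $\theta'$ have the same pairwise statistics on $A_q$. If its seven couplings meeting $q$ are nonzero, it supplies a pair of score zero, so $\theta_q'=\theta_q$.

To exclude a zero coupling, we use the identity of Groeneveld et al. (1978): for four spins in cyclic order on a face of a zero-field plane model,
$$\mathbb E\,\sigma_1\sigma_2\sigma_3\sigma_4=C_{12}C_{34}-C_{13}C_{24}+C_{14}C_{23}.$$
Apply it to the neighbors of $u$ in $G-u$. It shows that the star statistics at $u$ are a fixed rational function of the four numbers $\tanh\theta'_j$ and six pair correlations in $G-u$. If one coupling vanishes, these statistics lie in a fixed set of dimension at most nine, which almost every $\theta$ avoids. The same holds at $v$. This proves the first claim.

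Finally, the empirical correlations have error $O_P(N^{-1/2})$, and the score of each pair of branches is continuous in them. The true pair has population score zero. So, with probability tending to one, Algorithm 1 selects a pair of population score zero. On each of these finitely many pairs, the output is an analytic function of the correlations whose value at the true correlations is $\theta_q$. The rate follows. ∎

**Remark.** The proof uses only a box of radius 6 around $u$. It therefore applies to every edge that is this far from the boundary of a rectangular grid.

## 6. Conclusion

On large lattices of dimension $d\ge2$, local pairwise statistics generically determine a coupling exactly when $d=2$ and the fields vanish. In that case Algorithm 1 is consistent on the neighborhood that LAP already uses. With fields, the order of the statistics needed for exact local learning must exceed the dimension.

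Our results concern identifiability and large samples. Theorem 7 gives no lower bound on the size of the unavoidable error, and Proposition 3 shows that it can be very small. We have not tested Algorithm 1 at practical sample sizes. The smallest radius, as a function of $L$, at which pairwise statistics suffice in the presence of fields remains open, as does unique recovery on all planar graphs.
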